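# Sharp limits on the gain from varying decision thresholds across correlated trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the correct answers on successive trials are correlated, an observer can save time by deliberating longer on some trials than on others. We determine how large this saving can be in the drift-diffusion model of Nguyen, Josić and Kilpatrick, where the answers follow a symmetric two-state Markov chain and no feedback is given.

Suppose the change rate is known and the session has a fixed length, or a random length whose expected remainder never increases. Then no strategy decides faster, on average, than a constant-threshold observer of equal accuracy by more than a factor $\kappa=1.2441\ldots$. The same factor bounds the gain in reward rate above chance. Both bounds are sharp, in a limit of near-chance accuracy. The reward rate itself improves by at most 4%, and it can improve by 2.7% in arbitrarily long sessions.

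Over all distributions of session length we find the exact worst-case factor for each mean length and change rate. It is unbounded as changes become rare. Finally, for suitable parameters, slight uncertainty about the change rate lets periodic thresholds earn nearly twice the reward rate of every monotone threshold sequence.

**Keywords:** decision-making, drift-diffusion model, reward rate, sequential correlations, lower bounds

## 1. Introduction

Animals often face the same choice many times while the world slowly changes. Evidence gathered for one decision then keeps some of its value for the next. A decision maker must therefore choose both how much to deliberate and how to distribute that effort over a sequence of choices.

For a single two-alternative choice, the drift-diffusion model (DDM) describes behavior well and implements the optimal sequential test (Wald and Wolfowitz, 1948; Ratcliff, 1978; Bogacz et al., 2006). Human subjects also adapt to correlations between trials (Goldfarb et al., 2012; Braun et al., 2018). Nguyen et al. (2019) derived the ideal observer for trials whose states form a Markov chain. By numerical optimization they found that the best thresholds fall over the session, but earn little more than the best constant threshold. They concluded that the advantage fades in long sessions, and discussed extensions to random session lengths and unknown change rates. These computations cover particular parameters and preassigned thresholds. They leave open how much a strategy could gain in other conditions.

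Related problems arise in dynamic rational inattention, where optimal policies have been characterized (Steiner et al., 2017; Miao and Xing, 2024). Barilla (2025) studies a binary state in continuous time with an infinite horizon. As fixed costs vanish, an optimal agent who keeps learning eventually holds only two beliefs, much like a constant-threshold observer. Finite-horizon optima for an information-theoretic cost can be computed numerically (He et al., 2024). To our knowledge, this literature does not determine the worst-case loss from holding confidence constant.

Here we prove a lower bound on the decision time of every strategy and construct observers that approach it. When the change rate is known and the expected number of remaining trials never increases, at most $1-1/\kappa\approx19.6\%$ of the decision time can be saved at equal accuracy. The reward rate then rises by at most 4% (Section 4). Both assumptions are needed. If either is dropped, the gain in reward rate can approach 100%, the largest value possible (Sections 5 and 6).

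A similar contrast between horizons with increasing hazard and general horizons occurs in prophet inequalities (Alijani et al., 2020). Intermittent sampling is also known to help when tracking a Gaussian state on a budget (Immorlica et al., 2021).

## 2. A model of sessions of correlated trials

The state on trial $j$ is $H^j\in\{\pm1\}$. The first state is uniform, and the state switches between trials with probability $\epsilon\in(0,1/2]$. We write $\lambda=1-2\epsilon$. Until Section 6, the observer knows $\epsilon$. On trial $j$ the observer sees
$$dX^j=H^j\,dt+\sqrt{2D}\,dW^j,\qquad X^j(0)=0,$$
where the $W^j$ are independent Wiener processes.

A *strategy* ends trial $j$ at a stopping time with finite mean $DT_j$ and makes a decision $d_j\in\{\pm1\}$. Both may depend on all observations so far and on independent randomization. Decisions are final and receive no feedback. Let $c_j=\mathrm P(d_j=H^j)$.

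The session consists of the first $N\ge1$ trials. The length $N$ is independent of everything else and has finite mean $\mu$. The observer knows its distribution and has no other warning of the end. Put $w_j=\mathrm P(N\ge j)$, so that $\sum_jw_j=\mu$. The *accuracy* and *mean decision time* of a strategy are
$$m=\frac1\mu\sum_jw_j(2c_j-1),\qquad DT=\frac1\mu\sum_jw_jDT_j .$$
Chance performance corresponds to $m=0$.

Each trial is followed by a delay $T_D>0$. As in Nguyen et al. (2019), the reward rate is the expected number of correct decisions divided by the expected duration of the session:
$$\mathrm{RR}=\frac{1+m}{2(T_D+DT)} .$$
Immediate guessing earns $\mathrm{RR}_0=1/(2T_D)$, so the reward rate above chance is
$$\mathrm{RR}-\mathrm{RR}_0=\frac{mT_D-DT}{2T_D(T_D+DT)} .\tag{1}$$

A *threshold observer* uses a preassigned sequence $\theta_j\ge0$. It stops on trial $j$ as soon as its posterior log-odds, multiplied by $D$, have magnitude at least $\theta_j$, and reports the more likely state. This may happen instantly. Equivalently, it stops when the posterior mean of $H^j$ has magnitude at least $a_j=\tanh(\theta_j/2D)$. We call $a_j$ the *confidence level*.

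Let $\mathrm{RR}^{\rm c}$ be the supremum of the reward rate over constant thresholds, and $\mathrm{RR}^*$ the supremum over all strategies. Clearly
$$\mathrm{RR}_0\le \mathrm{RR}^{\rm c}\le \mathrm{RR}^*\le2\,\mathrm{RR}_0 .\tag{2}$$

## 3. Decision times of arbitrary strategies

### 3.1. The cost of a single trial

Let $\mathcal F_j$ be the observer's information at the end of trial $j$. The posterior means of $H^j$ before and after that trial are
$$A_j=\mathrm E[H^j\mid\mathcal F_{j-1}],\qquad M_j=\mathrm E[H^j\mid\mathcal F_j].$$
Thus $\mathrm E[M_j\mid\mathcal F_{j-1}]=A_j=\lambda M_{j-1}$, with $M_0=0$. Also $2c_j-1=\mathrm E[d_jM_j]\le \mathrm E|M_j|$, with equality for threshold observers. Define
$$\phi(x)=2Dx\operatorname{artanh}x=\sum_{k\ge1}\phi_kx^{2k},\qquad \phi_k=\frac{2D}{2k-1}.$$

**Lemma 1.** *Every strategy satisfies $DT_j=\mathrm E\phi(M_j)-\mathrm E\phi(A_j)$.*

This is a known form of Wald's identity (see Morris and Strack, 2019). A short proof is given in Appendix A.

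### 3.2. Performance for a constant threshold

An observer with constant confidence level $m$ has $|M_j|=m$ on every trial. Its accuracy is $m$, and its mean decision time is
$$\tau(m)=\frac{\phi(m)+(\mu-1)[\phi(m)-\phi(\lambda m)]}{\mu}
=\frac1\mu\sum_{k\ge1}\phi_k\big[1+(\mu-1)(1-\lambda^{2k})\big]m^{2k}.\tag{3}$$
This is the expression of Nguyen et al. (2019) in different variables. We seek the smallest $K\ge1$ for which
$$DT\ge\tau(m)/K\quad\text{for every strategy with accuracy } m\ge0,\tag{T}$$
and
$$\mathrm{RR}^*-\mathrm{RR}_0\le K\,(\mathrm{RR}^{\rm c}-\mathrm{RR}_0)\quad\text{for every }T_D>0.\tag{R}$$

### 3.3. Reduction to a quadratic inequality

For $0\le r<1$, call a bounded sequence $x$ *$r$-admissible* if $x_0=0$ and $x_j\ge rx_{j-1}$ for all $j\ge1$. Put
$$S(x)=\sum_jw_jx_j,\qquad Q_r(x)=\sum_jw_j(x_j^2-r^2x_{j-1}^2),\qquad C_r(\ell)=\frac{\ell^2}{1+(\ell-1)(1-r^2)} .$$
Both questions reduce to the deterministic inequality
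$$S(x)^2\le K\,C_r(\mu)\,Q_r(x).\tag{4}$$

**Lemma 2.** *Let $K\ge1$.*

*(a) If (4) holds for all $r\in[0,\lambda]$ and all $r$-admissible $x$, then (T) and (R) hold.*

*(b) If a $\lambda$-admissible $x$ violates (4) with $r=\lambda$, then (T) and (R) both fail. They are violated by threshold observers with confidence levels proportional to $x_j$.*

*Proof.* (a) Fix a strategy with $m\ge0$, and set $x^{(k)}_j=(\mathrm EM_j^{2k})^{1/2}$. By the conditional Jensen inequality, $x^{(k)}$ is $\lambda^k$-admissible. Two more applications of Jensen's inequality give
$$\frac{S(x^{(k)})}{\mu}\ge\frac1\mu\sum_jw_j(\mathrm E|M_j|)^k\ge m^k .$$
Expanding $\phi$ in Lemma 1 produces a sum of nonnegative terms. By (4) and (3),
$$\mu\,DT=\sum_k\phi_k\,Q_{\lambda^k}(x^{(k)})\ge\frac1K\sum_k\phi_k\frac{\mu^2m^{2k}}{C_{\lambda^k}(\mu)}=\frac{\mu\,\tau(m)}K .$$
This proves (T).

For (R), take a strategy with $\mathrm{RR}>\mathrm{RR}_0$, so that $m>0$. The constant-threshold observer with accuracy $m/K$ has decision time $\tau(m/K)\le\tau(m)/K^2\le DT/K$. Its numerator in (1) is at least $1/K$ times that of the strategy, and its denominator is no larger.

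(b) For small $\sigma>0$, the levels $a_j=\sigma x_j$ give $|M_j|=\sigma x_j$. As $\sigma\to0$, we have $DT=(\beta+o(1))m^2$ and $\tau(m)=(\beta_{\rm c}+o(1))m^2$, where
$$\beta=\frac{2D\mu\,Q_\lambda(x)}{S(x)^2},\qquad\beta_{\rm c}=\frac{2D\mu}{C_\lambda(\mu)} .$$
By assumption $\beta_{\rm c}/\beta>K$, so (T) fails.

Since $\tau(m)\ge\beta_{\rm c}m^2$ for all $m$, Eq. (1) gives $\mathrm{RR}^{\rm c}-\mathrm{RR}_0\le1/(8\beta_{\rm c})$. Now choose $\sigma$ so that $m=T_D/(2\beta)$, and let $T_D\to0$. Then (1) tends to $1/(8\beta)$, so (R) fails. ∎

One estimate holds for every distribution of $N$. Write $b=1-r^2$ and $p_j=w_j-w_{j+1}$. Then
$$S(x)=\sum_jp_jx_j+\sum_jw_{j+1}x_j,\qquad Q_r(x)=\sum_jp_jx_j^2+b\sum_jw_{j+1}x_j^2 .$$
Because $\sum_jp_j=1$ and $\sum_jw_{j+1}=\mu-1$, the Cauchy–Schwarz inequality gives
$$S(x)^2\le\Big(1+\frac{\mu-1}b\Big)Q_r(x)=\Big(1+\frac{\mu-1}{\mu^2}\,\frac{r^4}{1-r^2}\Big)C_r(\mu)\,Q_r(x).\tag{5}$$
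This is a Kantorovich-type bound. It ignores the constraint $x_j\ge rx_{j-1}$, and for $\mu>1$ it diverges as $r\to1$. The constraint expresses that confidence cannot, on average, decay faster than the environment erodes it. We use it next to obtain a universal constant.

## 4. Sessions whose expected remaining length never increases

### 4.1. A lower bound for all strategies

When $w_j>0$, let $\ell_j=\mathrm E[N-j+1\mid N\ge j]$ be the expected number of trials left at the start of trial $j$. In this section we assume
$$\mu=\ell_1\ge\ell_2\ge\ell_3\ge\cdots.\tag{6}$$
This holds whenever the hazard $\mathrm P(N=j\mid N\ge j)$ is nondecreasing. In particular it covers fixed and geometric lengths, the two cases considered by Nguyen et al. (2019).

Define
$$\kappa=\max_{L>0}F(L),\qquad F(L)=(1+2L)\Big(\frac{1-e^{-L}}L\Big)^2 .$$
The derivative $F'$ has the sign of $1+2L+2L^2-(1+L)e^L$. Dividing this by $L^2$ gives $1/2$ minus a power series with positive coefficients and no constant term, so the sign changes once. The maximum is at $L_*\approx0.613$, and $\kappa=1.2441\ldots$.

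**Theorem 1.** *Suppose that $\epsilon$ is known and $N$ satisfies (6).*

*(a) The bounds (T) and (R) hold with $K=\kappa$.*

*(b) Neither bound holds with a smaller universal constant, even for sessions of fixed length and nonincreasing thresholds.*

*(c) For all $D$ and $T_D$, $\mathrm{RR}^*\le1.04\,\mathrm{RR}^{\rm c}$. If $N=n$, $\epsilon=1/(4n)$ and $T_D=5D/n$, then $\mathrm{RR}^*\ge1.027\,\mathrm{RR}^{\rm c}$ for all large $n$.*

We prove (a) and (b) below. Part (c) follows from (a) and explicit calculations (see Appendix C).

### 4.2. Bounding the value of the remaining trials

By Lemma 2, it suffices to prove (4) with $K=\kappa$ for every $r<1$. For $r\le3/4$, the factor multiplying $C_r(\mu)Q_r(x)$ in (5) is at most $1+81/448<\kappa$. So fix $r\in(3/4,1)$.

We bound $2S(x)-Q_r(x)$ with a potential that depends on the future only through its expected length. Put $h=-\ln r$, $\ell_0=(\ln2)/h$ and $\gamma=\ln2-\tfrac12$. For real $\ell,z\ge0$ define
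$$G(\ell)=\frac{1-r^\ell}{1-r},\qquad
V(\ell)=\begin{cases}G(\ell)^2,&\ell\le\ell_0,\\[2pt] \dfrac{h\ell-\gamma}{2(1-r)^2},&\ell\ge\ell_0,\end{cases}$$
and
$$U(\ell,z)=z^2+V(\ell)-\big(z-G(\ell)\big)_+^2\ \ge0 .$$
For a session of $\ell$ trials, $G(\ell)^2$ is the largest value of $2S-Q_r$ obtainable by deliberating on the first trial alone. The function $V$ follows $G^2$ up to its inflection point $\ell_0$, which is the half-life of $r^\ell$. It then continues along the tangent line.

**Lemma 3.** *Let $3/4<r<1$.*

*(a) For $\ell\ge1$, $C_r(\ell)\le V(\ell)\le\kappa\,C_r(\ell)$.*

*(b) For $z\ge0$, $U(1,z)\ge2z$. If $\ell>1$ and $\ell-1\le\ell'\le\ell$, then*
$$U(\ell,z)\ge2z+\frac{\ell-1}{\ell'}\,U(\ell',rz).$$

The proof is in Appendix B.

*Proof of Theorem 1(a).* If $w_{j+1}>0$, then $\ell_j=1+(w_{j+1}/w_j)\ell_{j+1}$. Together with (6), this gives
$$\ell_j-1\le\ell_{j+1}\le\ell_j,\qquad \frac{\ell_j-1}{\ell_{j+1}}=\frac{w_{j+1}}{w_j}.$$
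If $w_{j+1}=0<w_j$, then $\ell_j=1$.

Let $x$ be $r$-admissible. The function $U(\ell,z)-z^2$ is nonincreasing in $z$, so
$$U(\ell_j,rx_{j-1})\ge U(\ell_j,x_j)-(x_j^2-r^2x_{j-1}^2).$$
Lemma 3(b) then yields
$$w_jU(\ell_j,rx_{j-1})\ge w_j\big[2x_j-(x_j^2-r^2x_{j-1}^2)\big]+w_{j+1}U(\ell_{j+1},rx_j),$$
where the last term is absent if $w_{j+1}=0$. Summing over $j$ and using $U\ge0$, we obtain
$$2S(x)-Q_r(x)\le U(\mu,0)=V(\mu).$$
Every positive multiple of $x$ is also admissible. Optimizing over the multiple gives $S(x)^2\le V(\mu)Q_r(x)$. By Lemma 3(a), this implies (4) with $K=\kappa$. ∎

### 4.3. An observer that approaches the bound

*Proof of Theorem 1(b).* Take $N=n$, $\lambda=1-L_*/n$ and $x_j=\lambda^{j-1}$ for $j\ge1$. Then $Q_\lambda(x)=1$, and as $n\to\infty$,
$$\frac{S(x)^2}{C_\lambda(n)Q_\lambda(x)}=\Big(\frac{1-\lambda^n}{n(1-\lambda)}\Big)^2\big[1+(n-1)(1-\lambda^2)\big]\longrightarrow F(L_*)=\kappa .$$
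Now apply Lemma 2(b). ∎

This observer deliberates once and repeats its first answer for the rest of the session. The bound is approached in long sessions that contain on average $L_*/2\approx0.31$ changes of state.

## 5. Sessions of arbitrary random length

### 5.1. The exact worst case

Without (6), the continuation of a session can be evidence that it will be long. It can then pay to postpone deliberation.

**Theorem 2.** *Suppose $\epsilon$ is known. For every distribution of $N$ with mean $\mu$, the bounds (T) and (R) hold with*
$$K(\mu,\epsilon)=1+\frac{\mu-1}{\mu^2}\cdot\frac{(1-2\epsilon)^4}{4\epsilon(1-\epsilon)} .$$
*For every $\mu>1$ and $\epsilon\in(0,1/2)$, no smaller constant makes either bound hold for all such distributions. The constant is approached by nondecreasing thresholds.*

*Proof.* The factor in (5) is nondecreasing in $r$ and equals $K(\mu,\epsilon)$ at $r=\lambda$. Lemma 2(a) gives both bounds.

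For sharpness, take an integer $n>\mu$ and let
$$\mathrm P(N=n)=\alpha=\frac{\mu-1}{n-1},\qquad \mathrm P(N=1)=1-\alpha .\tag{7}$$
Put $b=1-\lambda^2$, $x_1=b$, and $x_j=1$ for $j\ge2$. This sequence is $\lambda$-admissible and $S(x)=b+\mu-1$. As $n\to\infty$,
$$Q_\lambda(x)=b^2+\alpha(1-\lambda^2b^2)+\alpha(n-2)b\longrightarrow b(b+\mu-1).$$
Hence $S(x)^2/Q_\lambda(x)\to1+(\mu-1)/b$, so (5) is an equality in the limit. Now apply Lemma 2(b). ∎

For example, $K(20,0.01)\approx2.1$, and $K(2,\epsilon)\sim1/(16\epsilon)$ as $\epsilon\to0$.

**Remark:** For fixed $\epsilon$, Theorem 2 gives $\mathrm{RR}^*/\mathrm{RR}^{\rm c}\le K(\mu,\epsilon)=1+O(1/\mu)$. This confirms the fading advantage reported by Nguyen et al. (2019). Theorem 1(c) shows that the convergence is not uniform in the parameters.

### 5.2. Rising thresholds can nearly double the reward rate

**Theorem 3.** *For every $D>0$ and $\delta\in(0,1)$ there are a known $\epsilon>0$, a delay $T_D>0$ and a session length of the form (7) with the following property. Some nondecreasing threshold sequence earns at least $2-\delta$ times the reward rate of every nonincreasing sequence, including every constant one.*

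*Proof.* Fix a small $\eta>0$, and put $\mu=1+1/\eta$ and $T_D=2D\eta/\mu$.

With nonincreasing levels, $|M_j|\le a_1$ for all $j$. Thus $m\le a_1$ and $DT\ge\phi(a_1)/\mu\ge T_Dm^2/\eta$. Since $m\le\eta+m^2/\eta$, we have for all $n$ and $\epsilon$
$$\frac{\mathrm{RR}}{\mathrm{RR}_0}\le\frac{1+m}{1+m^2/\eta}\le1+\eta .$$

Now take $a_1=0$ and $a_j=a=1-\eta$ for $j\ge2$. This observer has $m=(1-\eta)/(1+\eta)$ and
$$\mu\,DT\le\alpha\,\phi(a)+(\mu-1)[\phi(a)-\phi(\lambda a)].$$
The right side tends to zero as $n\to\infty$ and $\epsilon\to0$. The reward rate therefore tends to $2\,\mathrm{RR}_0/(1+\eta)$. It remains to choose $\eta$ with $2/(1+\eta)^2>2-\delta$. ∎

## 6. Sessions with an unknown change rate

We return to a fixed number $n$ of trials and let the observer infer the change rate, as in hierarchical models (Yu and Cohen, 2008; Radillo et al., 2017). The rate is drawn once per session. With probability $1-\alpha$ the environment is *slow* and has change rate $\epsilon$. With probability $\alpha$ the rate is $1/2$, so the trials are independent. Threshold observers know this prior and apply their thresholds to the exact posterior for $H^j$.

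**Theorem 4.** *For every $D>0$ and $\delta\in(0,1)$ there are $\alpha\in(0,\delta)$, $\epsilon>0$ and $T_D>0$ with the following property. For all large $n$, some periodic threshold sequence earns at least $2-\delta$ times the reward rate of every monotone sequence, whether nonincreasing or nondecreasing.*

An observer who keeps a substantial threshold for many trials eventually learns which environment it is in. If the trials are independent, it must then rebuild its confidence on every trial, and this dominates its expected time. A periodic observer pays that cost only occasionally.

The first step of this argument is the following lemma, proved in Appendix D. Let $Z_j=\mathrm P(\text{slow}\mid\mathcal F_j)$.

**Lemma 4.** *Fix $\eta\in(0,1/4)$ and $\lambda\in(0,1)$. There is a constant $C_0=C_0(\eta,\lambda)$ such that, for every $n$ and every monotone sequence of confidence levels, the set $I=\{j\le n:a_j\ge2\eta\}$ satisfies*
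$$\sum_{j\in I}\mathrm P(\eta\le Z_{j-1}\le1-\eta)\le C_0,\qquad \sum_{j=1}^n\mathrm E|M_j|\le2\eta n+|I|+\frac1{1-\lambda}.$$

*Proof of Theorem 4.* Fix $\eta\in(0,1/4)$, and put $\alpha=2\eta$ and $T_D=6D\eta^3$. Choose an integer $p$ with $\phi(1-\eta)/p\le\eta T_D$. Then choose $\epsilon>0$ so small that $\lambda^p\ge1-\eta$. In this model $|A_j|\le\lambda Z_{j-1}$, and Lemma 1 still applies (see Appendix A).

*Monotone thresholds.* Since $\mathrm E(1-Z_{j-1})=2\eta$,
$$\mathrm P(Z_{j-1}<\eta)\ge\eta-\mathrm P(\eta\le Z_{j-1}\le1-\eta).$$
A threshold observer has $|M_j|=\max(a_j,|A_j|)$, so $\phi(M_j)-\phi(A_j)\ge0$. If $j\in I$ and $Z_{j-1}<\eta$, this difference is at least $\phi(2\eta)-\phi(\eta)\ge6D\eta^2$. Lemmas 1 and 4 give
$$\sum_jDT_j\ge6D\eta^2(\eta|I|-C_0)=T_D\,(|I|-C_0/\eta).$$
Consequently, as $n\to\infty$, uniformly over monotone sequences,
$$\frac{\mathrm{RR}}{\mathrm{RR}_0}\le\frac{(1+2\eta)n+|I|+1/(1-\lambda)}{n+|I|-C_0/\eta}\le1+2\eta+o(1).$$

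*Periodic thresholds.* Use level $1-\eta$ on trials $i\equiv1\pmod p$, and level $0$ otherwise. Then
$$DT\le\lceil n/p\rceil\,\phi(1-\eta)/n\le\eta T_D+o(1).$$
On each trial $i\equiv1\pmod p$ we have $\mathrm E[H^id_i]\ge1-\eta$. For $1\le k<p$, the Bayesian decision on trial $i+k$ is at least as accurate as repeating $d_i$. Hence
$$\mathrm E|M_{i+k}|\ge \mathrm E[H^{i+k}d_i]=\lambda^k\,\mathrm E[H^id_i\mathbf 1_{\rm slow}]\ge(1-\eta)(1-3\eta)\ge1-4\eta .$$
It follows that $\mathrm{RR}/\mathrm{RR}_0\ge(2-4\eta)/(1+\eta)-o(1)$. Taking $\eta$ small completes the proof. ∎

By (2), the factor two in Theorems 3 and 4 cannot be exceeded.

## 7. Discussion

Nguyen et al. (2019) observed in examples that adjusting thresholds across trials brings little reward. For a known change rate and sessions satisfying (6), we have shown that this holds for all parameters. It also holds for all strategies, including those with collapsing boundaries or thresholds that depend on earlier response times. The constant-threshold observer always collects at least $1/\kappa\approx80.4\%$ of the attainable reward rate above chance.

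The examples identify conditions in which the allocation of effort matters more. Mixing very short sessions with occasional long ones favors rising thresholds, reversing the pattern found for fixed lengths. Mixing slow sessions with occasional independent ones can favor intermittent deliberation. Such designs may separate strategies that fixed-length sessions barely distinguish. Our factor-two constructions, however, use very rare changes and delays that are short relative to $D$.

The proof of (T) used only that $\phi$ is a power series in $x^2$ with nonnegative coefficients. It therefore also applies when each trial is charged the Shannon information gained about its state, for which $\phi_k=1/(2k(2k-1))$.

The constants $\kappa$ and $K(\mu,\epsilon)$ are approached as accuracy tends to chance, and smaller constants may hold at a prescribed higher accuracy. We have not found the exact supremum of $\mathrm{RR}^*/\mathrm{RR}^{\rm c}$ under (6). Theorem 1(c) places it between $1.027$ and $1.04$.

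## Appendix A. Mean decision time on a single trial

Condition on $\mathcal F_{j-1}$ and put $y(t)=2D\operatorname{artanh}A_j+X^j(t)$. By Bayes' rule, the posterior mean of $H^j$ at time $t$ is $\tanh(y/2D)$. The innovation theorem (Liptser and Shiryaev, 2001, Ch. 7) gives
$$dy=\tanh(y/2D)\,dt+\sqrt{2D}\,d\widehat W,$$
where $\widehat W$ is a Wiener process in the observer's filtration.

The function $u(y)=y\tanh(y/2D)=\phi(\tanh(y/2D))$ has a bounded derivative and satisfies $Du''+\tanh(y/2D)\,u'=1$. By Itô's formula, $u(y(t))-u(y(0))-t$ is a stochastic integral with bounded integrand. It therefore has mean zero at every stopping time of finite mean. Since $|A_j|\le\lambda<1$, the initial value $\phi(A_j)$ is bounded, and Lemma 1 follows. The argument does not otherwise depend on how $A_j$ is computed, so it also applies in Section 6. ∎

## Appendix B. Properties of the potential

We prove Lemma 3. Write $b=1-r^2$ and $C=C_r$, so that $C(\ell)=\ell^2/(r^2+b\ell)$. Note that $\ell_0>1$.

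### B.1. Elementary facts

The function $G$ is increasing and concave, with $G(0)=0$ and $G(\ell)=1+rG(\ell-1)$. Moreover
$$(G^2)''=\frac{2h^2r^\ell(2r^\ell-1)}{(1-r)^2}.$$
Thus $G^2$ is convex up to $\ell_0$ and concave afterwards. The second branch of $V$ is the tangent to $G^2$ at $\ell_0$. Hence $V$ is convex, and $J=V-G^2$ is nonnegative and nondecreasing.

Since $G(\infty)=(1+r)/b$, there is $k$ with $G(k)=r/b$. Then $G(k+1)=1/b$, so
$$V(k+1)-V(k)\ge G(k+1)^2-G(k)^2=1/b .$$
By convexity,
$$G(\ell)\ge r/b\quad\Longrightarrow\quad V(\ell+1)-V(\ell)\ge1/b.\tag{B.1}$$
In particular, the linear branch of $V$ has slope at least $1/b$.

### B.2. The lower bound $V\ge C$

For $1\le\ell\le\ell_0$,
$$G(\ell)=r^{(\ell-1)/2}\,\frac{\sinh(h\ell/2)}{\sinh(h/2)}\ge\ell\,r^{(\ell-1)/2},$$
so $V/C\ge r^{\ell-1}(r^2+b\ell)$. The right side is log-concave in $\ell$ and equals $1$ at $\ell=1$. Since $b=2r\sinh h\ge2rh$, its value at $\ell_0$ is
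$$\frac{r^2+b\ell_0}{2r}\ge\frac r2+\ln2>1 .$$
So $V\ge C$ on $[1,\ell_0]$. Beyond $\ell_0$ the inequality persists, because
$$C'(\ell)=\frac1b\Big(1-\frac{r^4}{(r^2+b\ell)^2}\Big)\le\frac1b\le V'(\ell).$$

### B.3. The upper bound $V\le\kappa C$

At $\ell=1$, $V=C=1$. For $1<\ell\le\ell_0$, put $L=(\ell-1)(1-r)$. Then $1+(\ell-1)b\le1+2L$, and
$$\frac{G(\ell)}\ell=\int_0^1\big(1-(1-r)t\big)^{\ell-1}dt\le\int_0^1e^{-Lt}dt=\frac{1-e^{-L}}L .$$
Hence $V/C\le F(L)\le\kappa$.

For $\ell\ge\ell_0$, apply the arithmetic–geometric mean inequality to $r^2(h-\gamma/\ell)$ and $\gamma(b+r^2/\ell)$:
$$\frac VC=\frac{(h-\gamma/\ell)(b+r^2/\ell)}{2(1-r)^2}\le\frac{(r^2h+\gamma b)^2}{8\gamma r^2(1-r)^2}
=\frac1{8\gamma}\Big[\frac{\ln(1+y)}y+\gamma(2+y)\Big]^2 .$$
Here $y=(1-r)/r<1/3$. Since $\ln(1+y)/y\le1-y/2+y^2/3$ and $y/3+\gamma<1/2$, the bracket is at most $1+2\gamma$. Therefore
$$\frac VC\le\frac{(1+2\gamma)^2}{8\gamma}=\frac{(\ln2)^2}{2\ln2-1}<1.2438<1.2440<F(0.6)\le\kappa .$$
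This completes the proof of part (a).

### B.4. The one-trial inequality

First, $U(1,z)=z^2+1-(z-1)_+^2\ge2z$. Now let $\ell>1$, $\ell'\in[\ell-1,\ell]$ and $s=(\ell-1)/\ell'\le1$. Concavity gives $sG(\ell')\le G(\ell-1)$, so
$$1+rsG(\ell')\le G(\ell).\tag{B.2}$$

We have $\partial_zU(\ell,z)=2\min(z,G(\ell))$. By (B.2), the difference $U(\ell,z)-2z-sU(\ell',rz)$ is nondecreasing in $z$ for $z\ge G(\ell)$. It therefore suffices to treat $z\le G(\ell)$, where the claim reads
$$2z-z^2+sU(\ell',rz)\le V(\ell).\tag{B.3}$$

*Case 1: $G(\ell')\le rz$.* Here $U(\ell',rz)=2rzG(\ell')+J(\ell')$. By (B.2), the left side of (B.3) is at most
$$2zG(\ell)-z^2+J(\ell)\le G(\ell)^2+J(\ell)=V(\ell).$$
This case does not use the restriction $z\le G(\ell)$.

*Case 2: $\ell'=\ell$.* Here $s=1-1/\ell$ and $rz\le G(\ell)$. By B.2, the left side of (B.3) satisfies
$$2z-(1-sr^2)z^2+sV(\ell)\le\frac1{1-sr^2}+sV(\ell)=\frac{C(\ell)}\ell+sV(\ell)\le V(\ell).$$

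*Case 3: $\ell'=\ell-1$ and $rz\le G(\ell')$.* The left side of (B.3) is $2z-bz^2+V(\ell-1)$. If $G(\ell')\ge r/b$, the claim follows from $2z-bz^2\le1/b$ and (B.1). Otherwise $2z-bz^2$ is increasing on $[0,G(\ell')/r]$, and Case 1 applies at the right endpoint of this interval.

*Case 4: the remaining values of $\ell'$.* Fix $z\le G(\ell)$. The values $\ell'\in[\ell-1,\ell]$ with $G(\ell')\ge rz$ form an interval $[\ell_-,\ell]$, where either $\ell_-=\ell-1$ or $G(\ell_-)=rz$. On this interval (B.3) is equivalent to
$$(\ell-1)\big(r^2z^2+V(\ell')\big)\le\ell'\big(V(\ell)-2z+z^2\big).$$
The left side is convex in $\ell'$ and the right side is linear. Cases 1–3 give the inequality at both endpoints, so it holds throughout. ∎

## Appendix C. Bounds on the reward rate

We prove Theorem 1(c).

### C.1. The gain is at most 4%

By Theorem 1(a), $\mathrm{RR}^*$ is at most the supremum over $m\in[0,1)$ of
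$$\frac{1+m}{2(T_D+\tau(m)/\kappa)} .$$
This function has positive derivative at $0$ and tends to zero as $m\to1$. Its maximizer $m$ therefore satisfies $\kappa T_D+\tau(m)=(1+m)\tau'(m)$. Comparing with the constant-threshold observer of accuracy $m$ gives
$$\frac{\mathrm{RR}^*}{\mathrm{RR}^{\rm c}}\le\frac{\kappa(T_D+\tau)}{\kappa T_D+\tau}=1+(\kappa-1)\frac{\tau}{(1+m)\tau'} .$$

The quantity $m\phi'/\phi$ is the mean of $2k$ under weights proportional to $\phi_km^{2k}$. By (3), passing from $\phi$ to $\tau$ multiplies these weights by a factor that is nondecreasing in $k$. Chebyshev's sum inequality thus gives $\tau'/\tau\ge\phi'/\phi$. With $x=2\operatorname{artanh}m$,
$$\frac{(1+m)\phi'(m)}{\phi(m)}=f(x):=1+\coth\frac x2+\frac{1+e^x}x .$$
The function $f$ is convex on $(0,\infty)$. It satisfies $f(1.5)>6.228$, $-0.19<f'(1.5)<0$ and $f'(1.6)>0$. Its minimum therefore lies in $[1.5,1.6]$ and exceeds $6.228-0.019>6.2$. Hence
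$$\mathrm{RR}^*/\mathrm{RR}^{\rm c}\le1+0.2442/6.2<1.04 .$$

### C.2. A gain of 2.7% in long sessions

Let $N=n$, $\lambda=1-1/(2n)$ and $T_D=5D/n$. For any strategy,
$$\frac{4D}n\,\mathrm{RR}=\frac{1+m}{5/2+n\,DT/(2D)} .\tag{C.1}$$
Take $a_1=3/5$ and $a_j=0$ for $j\ge2$. As $n\to\infty$, (C.1) tends to
$$\frac{1+\frac65(1-e^{-1/2})}{\frac52+\frac35\ln2}>0.50487 .$$

For constant thresholds, $n\tau(m)/(2D)$ converges uniformly on compact subsets of $[0,1)$ to
$$g(m)=\frac32\,m\operatorname{artanh}m+\frac{m^2}{2(1-m^2)} .$$
Since $n\tau\ge\phi$, the ratio (C.1) is small near $m=1$, uniformly in $n$. Its supremum over constant thresholds therefore tends to $\sup_m(1+m)/(5/2+g(m))$.

The power series of $g$ shows that $g''\ge4$. Direct evaluation gives $g(0.42)>0.38913$ and $2.0556<g'(0.42)<2.0557$. Taylor's theorem at $0.42$ then yields, for all $m\in[0,1)$,
$$\tfrac52+g(m)-2.0345\,(1+m)\ge0.00014-\frac{0.0212^2}8>0 .$$
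Thus $\liminf_n\mathrm{RR}^*/\mathrm{RR}^{\rm c}\ge0.50487\times2.0345>1.027$. ∎

## Appendix D. Learning the change rate with monotone thresholds

We prove Lemma 4. Monotonicity is used only to ensure that $I$ is an interval of integers.

### D.1. The belief update

Let $B_j=\mathrm E[H^j\mathbf 1_{\rm slow}\mid\mathcal F_j]$. Then $|B_j|\le Z_j$ and $A_{j+1}=\lambda B_j$.

Write $Z=Z_{j-1}$ and $A=A_j$. Before trial $j$, the pairs (slow, $H^j=\pm1$) have probabilities $(Z\pm A)/2$. Each pair (independent, $H^j=\pm1$) has probability $(1-Z)/2$. The likelihood of the trial's observations is proportional to $1+H^j\xi$ for some observed $\xi\in(-1,1)$. Bayes' rule gives
$$M_j=\frac{A+\xi}{1+A\xi},\qquad Z_j=\frac{Z+A\xi}{1+A\xi},\qquad B_j=\frac{A+Z\xi}{1+A\xi}.$$
Eliminating $\xi$,
$$Z_j-Z=\frac{A(1-Z)}{1-A^2}\,(M_j-A),\qquad B_j-A=\frac{Z-A^2}{1-A^2}\,(M_j-A).\tag{D.1}$$
For a threshold observer put $\tilde a=\max(a_j,|A|)$. If $\tilde a>0$, then $M_j=\pm\tilde a$ with conditional probabilities $(1\pm A/\tilde a)/2$, because $M_j$ has conditional mean $A$.

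### D.2. The bound on accuracy

Since $A^2\le Z\le1$, Eq. (D.1) places $B_j$ between $A_j$ and $M_j$. Thus $|B_j|\le|M_j|$, and so $|M_j|\le\max(a_j,\lambda|M_{j-1}|)$.

Before the interval $I$, or throughout if $I$ is empty, this gives $|M_j|\le2\eta$. On the $k$th trial after $I$ it gives $|M_j|\le\max(2\eta,\lambda^k)$. Summing, with $|M_j|\le1$ on $I$, proves the second inequality of Lemma 4.

### D.3. The time spent undecided

Choose $q\ge2$ with $\lambda^{q-1}<2\eta$. Run the recursion of D.1 for $q$ trials, with initial values and levels satisfying
$$Z_0=z\in[\eta,1-\eta],\qquad |A_1|\le\lambda z,\qquad a_1,\dots,a_q\in[2\eta,1].$$
The formulas extend continuously to level $1$. Let $v=\mathrm E(Z_q-z)^2$. This is a finite sum over $2^q$ paths, and all denominators are bounded away from zero. So $v$ is continuous on this compact set of parameters.

We claim that $v>0$. Otherwise the martingale $Z_i$ is constant. By (D.1), every path of positive probability then has $A_i(M_i-A_i)=0$ for all $i\le q$. Follow one such path.

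If $A_1=0$, then $B_1=zM_1\ne0$. If $A_1\ne0$, then $M_1=A_1$, and so $B_1=A_1\ne0$. In both cases $0<|A_2|\le\lambda$. By induction, $M_i=B_i=A_i=\lambda^{i-2}A_2$ for $2\le i\le q$. Hence $|M_q|\le\lambda^{q-1}<2\eta$, which contradicts $|M_q|\ge a_q$.

By compactness, $v\ge v_0$ for some $v_0=v_0(\eta,\lambda)>0$. In the actual session, whenever $j,\dots,j+q-1\in I$, we therefore have
$$v_0\,\mathrm P(\eta\le Z_{j-1}\le1-\eta)\le \mathrm E(Z_{j+q-1}-Z_{j-1})^2=\mathrm EZ_{j+q-1}^2-\mathrm EZ_{j-1}^2 .$$
The sequence $\mathrm EZ_j^2$ is nondecreasing and lies in $[0,1]$, so the right sides sum to at most $q$. Fewer than $q$ indices of $I$ are left out. The first inequality of Lemma 4 follows with $C_0=q/v_0+q$. ∎
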